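# A Weyl law for the spiked eigenvalues of the Spearman correlation matrix in high dimensional factor modeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spiked eigenvalues of the Spearman correlation matrix are used to count common factors in heavy-tailed data. We determine how many spikes this matrix has when $K\ge2$ factors have a power tail of index $\alpha$, and the dimension $p$ is proportional to the sample size. For loadings of size $s_n$, the number is of order $(ps_n^\alpha)^{(K-1)/(K+\alpha)}$ whenever this quantity diverges. The spikes obey a Weyl law with an explicit constant, for weak as well as pervasive factors. For weak loadings we obtain their limiting distribution down to the edge of the bulk, and find a phase transition at the population value $1+\sqrt c+c$ instead of the usual $1+\sqrt c$. The number of factors can be recovered from the slope and height of the scree plot.

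## 1 Introduction

Rank correlations are a standard remedy for heavy tails in factor analysis. Consider the model
$$\mathbf y_i=\mathbf B\mathbf f_i+\boldsymbol\Psi\mathbf e_i,\qquad i\in[n]:=\{1,\dots,n\},\tag{1}$$
with observations $\mathbf y_i\in\mathbb R^p$, factors $\mathbf f_i\in\mathbb R^K$, errors $\mathbf e_i\in\mathbb R^p$ and a positive diagonal matrix $\boldsymbol\Psi$. This paper asks how many eigenvalues of the Spearman matrix leave the bulk when the factors are heavy-tailed.

The question comes from Qiu, Li and Yao (2023), who estimate $K$ from these eigenvalues. They approximate the population Spearman matrix by a rank-$K$ perturbation of a diagonal matrix, so their theory has at most $K$ spikes. However, the coefficient of this perturbation (their Lemma 2.3) is proportional to the variance of the factors. It is infinite in their opening example, which has three Cauchy factors and loadings of size $p^{-1/2}$. We show that with such factors, and continuously distributed loadings of that size, the number of spikes grows like $p^{1/4}$.

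Related work is of two types. The first concerns rank correlation matrices. Bai and Zhou (2008), Wu and Wang (2022) and Bouchaud et al. (2026) derived limiting spectral distributions, which do not see $o(p)$ spikes. Bao (2019) treated the edge for independent variables, and Jha (2026) proposed parallel analysis on ranks.

The second type concerns additional spikes. That nonlinearity creates spurious factors is an old observation (McDonald, 1965). Feldman (2023), Guionnet et al. (2023) and Moniri and Hassani (2024) reduced entrywise transformed spiked matrices to noise plus a signal of bounded rank. Hu et al. (2025) studied spurious covariance spikes in elliptical models. Huang (2018) and Shmalo (2026) allowed a signal of growing rank, and Fleig (2026) a signal with a power-law spectrum. In these last three works the signal spectrum is an input. Here the signal has fixed rank, and the power law is created by ranking.

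We make two contributions. First, we prove a Weyl law for the spikes, for every tail index and all loading strengths up to the pervasive one, provided that $ps_n^\alpha\to\infty$. The law is therefore not restricted to infinite variance. Second, for weak loadings we identify the limit of the spike of each rank on the critical scale. The resulting phase transition differs from that of Baik, Ben Arous and Péché (2005), even when the latter is applied to the exact population matrix.

We write $\lambda_j(\cdot)$ for the $j$-th largest eigenvalue, and $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the spectral, Frobenius and trace norms. For a matrix or compact operator $X$, $\mathsf n(t,X)$ is the number of singular values larger than $t$. The uniform probability measure on the unit sphere $\mathbb S\subset\mathbb R^K$ is $\sigma$. The relation $X_n\sim_P a_n$ means that $X_n/a_n\to1$ in probability. Constants $C$ may vary between occurrences.

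Section 2 states the results, Section 3 gives examples, and Section 4 discusses their scope. Section 5 proves the theorems. The auxiliary lemmas are proved in the supplementary material at the end.

## 2 Main results

### 2.1 Spearman correlation matrix

The normalized rank matrix $\mathbf R$ and the Spearman matrix are
$$R_{ij}=\sqrt{\frac3{n^2-1}}\sum_{l\ne i}\operatorname{sign}(y_{ij}-y_{lj}),\qquad \boldsymbol\rho_n=\frac1n\mathbf R^\top\mathbf R .$$
We assume that the following conditions hold for some $\alpha>0$ and $\beta>\alpha/2$, and that the families $\{\mathbf f_i\}$, $\{e_{ij}\}$, $\{\mathbf b_j\}$ are independent.

**Assumption 1.** $K\ge2$ is fixed and $p/n\to c\in(0,\infty)$.

**Assumption 2.** The $\mathbf f_i$ are i.i.d. copies of $\mathbf f=\xi\boldsymbol\omega$, where $\boldsymbol\omega\sim\sigma$ is independent of $\xi\ge0$, and $t^\alpha\mathbb P(\xi>t)\to a_f\in(0,\infty)$ as $t\to\infty$.

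**Assumption 3.** The $e_{ij}$ are i.i.d. copies of $e=\sqrt w\,z$, where $z$ is standard normal and independent of $w>0$. With $w'$ an independent copy of $w$ and $\zeta=\sqrt{w+w'}$, we have $\mathbb E\zeta^{-\beta}<\infty$.

**Assumption 4.** The rows of $\boldsymbol\Psi^{-1}\mathbf B$ are $s_n\mathbf b_j^\top$. The $\mathbf b_j$ are i.i.d. copies of $\mathbf b=r\boldsymbol\theta$, where $r>0$, $\mathbb Er^{2\beta}<\infty$, and $\boldsymbol\theta$ has a density with respect to $\sigma$. The constants $s_n>0$ satisfy
$$s_n\to s\in[0,\infty),\qquad N:=a_f\,p\,s_n^\alpha\to\infty .$$

Assumption 2 includes multivariate $t(\alpha)$ factors. Elliptical factors are covered by a linear change of $\mathbf b$. Assumption 3 includes normal errors and Student errors with any degrees of freedom. In Assumption 4, $r$ and $\boldsymbol\theta$ may be dependent, so all nondegenerate normal loadings are allowed. Pervasive factors correspond to $s_n=1$, with any $\alpha$. The scaling of Qiu, Li and Yao corresponds to $s_n=p^{-1/2}$, with $\alpha<2$.

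Ranks are invariant under rescaling of the variables, so we take $\boldsymbol\Psi=\mathbf I_p$. Let $F_j$ be the distribution function of $y_{1j}$ given $\mathbf b_j$, and put $A_{ij}=\sqrt3\{2F_j(y_{ij})-1\}$. The population Spearman matrix is $\boldsymbol\Sigma_\rho=\mathbb E(n^{-1}\mathbf A^\top\mathbf A\mid\mathbf B)$.

Let $\mathcal F$ be the $\sigma$-field of the factors and loadings, and write $\mathbf A=\mathbf M+\mathbf Z$ with $\mathbf M=\mathbb E(\mathbf A\mid\mathcal F)$. Then $M_{ij}=h(\mathbf f_i,\mathbf b_j)$, where
$$h(\mathbf f,\mathbf b)=\sqrt3\,\mathbb E_{V,\zeta,z}\operatorname{sign}\{s_nr(\xi\,\boldsymbol\omega^\top\boldsymbol\theta-V)-\zeta z\}.\tag{2}$$
Here $V$ has the law of one coordinate of $\mathbf f$, and $V,\zeta,z$ are independent.

**Lemma 2.1.** *We have $\|\mathbf R-\mathbf A\|_F=O_P(\sqrt n)$. There is a constant $C_0=C_0(c)$ such that $\mathbb P(\|\mathbf Z\|_2\le C_0\sqrt n)\to1$.*

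Thus the large eigenvalues of $\boldsymbol\rho_n$ are governed by $\mathbf M$.

### 2.2 Weyl law

Write the law of $(r,\pm\boldsymbol\theta)$, with an independent fair sign, as $\nu_{\boldsymbol\theta}(dr)\,\sigma(d\boldsymbol\theta)$. The $\nu_{\boldsymbol\theta}=\nu_{-\boldsymbol\theta}$ are finite measures. Define
$$\chi(t,r)=\mathbb E\cos(stV)\;\mathbb E e^{-t^2\zeta^2/(2r^2)},\qquad \mathsf k(r,r')=\alpha\int_0^\infty\chi(t,r)\chi(t,r')\,t^{\alpha-1}dt .$$
Since $|\chi(t,r)|\le C\min\{1,(r/t)^\beta\}$, we have $0<\mathsf k(r,r)\le Cr^\alpha$. Hence, for almost every $\boldsymbol\theta$, the kernel $\mathsf k$ defines a positive trace class operator $\mathcal K_{\boldsymbol\theta}$ on $L^2(\nu_{\boldsymbol\theta})$. Put
$$\kappa=\frac{K-1}{K+\alpha},\qquad \gamma_K=\frac{3\cdot2^K\,\Gamma(K/2)^2}{\pi^2},\qquad \mathcal C=\frac{\gamma_K^\kappa}{(K-1)!}\int_{\mathbb S}\operatorname{tr}(\mathcal K_{\boldsymbol\theta}^{\kappa})\,\sigma(d\boldsymbol\theta).$$

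**Lemma 2.2 (Spectrum of the signal).** *Under Assumptions 1–4, $0<\mathcal C<\infty$. If $\liminf x_n>0$ and $x_n=o(N)$, then*
$$\mathsf n(x_n,n^{-1}\mathbf M^\top\mathbf M)\sim_P\mathcal C\,(N/x_n)^\kappa .$$
*The same holds for $\boldsymbol\Theta=\mathbb E(n^{-1}\mathbf M^\top\mathbf M\mid\mathbf B)$.*

**Theorem 2.3 (Weyl law).** *Suppose that Assumptions 1–4 hold.*

**(a)** *If $x_n\to\infty$ and $x_n=o(N)$, then $\mathsf n(x_n,\boldsymbol\rho_n)\sim_P\mathcal C(N/x_n)^\kappa$.*

**(b)** *If $j=j_n\to\infty$ and $j=o(N^\kappa)$, then*
$$\lambda_j(\boldsymbol\rho_n)\sim_P N\,(\mathcal C/j)^{(K+\alpha)/(K-1)} .$$

**(c)** *Let $C_1=C_0+1$. For fixed $x>C_1^2$,*
$$\mathcal C(\sqrt x+C_1)^{-2\kappa}-o_P(1)\le N^{-\kappa}\,\mathsf n(x,\boldsymbol\rho_n)\le\mathcal C(\sqrt x-C_1)^{-2\kappa}+o_P(1).$$

**Remark 2.4.** The exponent has a simple interpretation. An observation with $s_n\xi\approx\ell\gg1$ pushes most of its ranks to the extremes. Its row of $\mathbf R$ resembles $\sqrt3\operatorname{sign}(\boldsymbol\omega^\top\boldsymbol\theta_j)$, blurred at angular scale $1/\ell$. Such observations have frequency of order $(s_n/\ell)^\alpha$, and the squared coefficient of the sign function on spherical harmonics of odd degree $\ell$ is of order $\ell^{-K}$. Degree $\ell$ therefore contributes eigenvalues of order $N\ell^{-K-\alpha}$, and there are about $\ell^{K-1}$ harmonics up to that degree.

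### 2.3 Phase transition theory

For weak loadings the count is exact at every level above the bulk. Let $F_c$ be the Marčenko–Pastur law, with right edge $\lambda_+=(1+\sqrt c)^2$, and let $g(x)=\int(x-t)^{-1}dF_c(t)$. On $(\lambda_+,\infty)$, the function $g$ decreases from $(c+\sqrt c)^{-1}$ to $0$, and
$$x=\frac1{g(x)}+\frac1{1-c\,g(x)}.\tag{3}$$
Let $F_e$ be the distribution function of $e$, and put
$$G=\sqrt3(2F_e-1),\qquad v(x)=\operatorname{Var}G(x+e),\qquad v_*=\sup_xv(x).$$

**Assumption 5.** $\max_{j\le p}s_n\|\mathbf b_j\|\to0$ in probability, and $v_*\le1+c^{-1/2}$.

The second condition is nearly automatic.

**Lemma 2.5.** *Under Assumption 3, $v_*\le17/16$. Hence $v_*\le1+c^{-1/2}$ whenever $c\le256$.*

**Theorem 2.6 (Phase transition).** *Under Assumptions 1–5, for every $x>\lambda_+$,*
$$\mathsf n(x,\boldsymbol\rho_n)\sim_P\mathcal C\,\{N g(x)\}^{\kappa}.\tag{4}$$
*Let $\vartheta>0$ and $j\sim\mathcal C(N/\vartheta)^\kappa$. Then, in probability, $\lambda_j(\boldsymbol\Sigma_\rho)\to1+\vartheta$, and the following hold.*

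**(a)** *If $\vartheta>c+\sqrt c$, then $\lambda_j(\boldsymbol\rho_n)\to\vartheta+\vartheta/(\vartheta-c)>\lambda_+$.*

**(b)** *If $\vartheta\le c+\sqrt c$, then $\lambda_j(\boldsymbol\rho_n)\to\lambda_+$.*

**Remark 2.7.** Letting $x\downarrow\lambda_+$ after $n\to\infty$, the number of sample spikes is $\mathcal C\{N/(c+\sqrt c)\}^\kappa$ to leading order. They have a limiting distribution of their own, with tail $\{(c+\sqrt c)g(x)\}^\kappa$.

The classical transition would make every $\vartheta>\sqrt c$ visible, at the location $(1+\vartheta)(1+c/\vartheta)$. Here only the fraction $(1+\sqrt c)^{-\kappa}$ of those population spikes is visible. The reason is that the spikes are carried by a few observations whose ranks contain almost no noise. They perturb the noise matrix additively rather than multiplicatively.

### 2.4 Estimation of the number of factors

By Theorem 2.3, a rule that retains all eigenvalues of $\boldsymbol\rho_n$ above an $O_P(1)$ threshold returns a value tending to infinity. This applies to parallel analysis on ranks with a fixed number of permutations, because its thresholds are bounded by Lemma 2.1 applied with zero loadings.

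The spectrum nevertheless determines $K$. With $j=\lceil\log n\rceil$, put
$$\widehat\alpha=2-\frac{2\log\lambda_j(\boldsymbol\rho_n)}{\log p},\qquad \widehat d=\log_2\frac{\lambda_j(\boldsymbol\rho_n)}{\lambda_{2j}(\boldsymbol\rho_n)},$$
and let $\widehat K$ be the integer nearest to $(\widehat d+\widehat\alpha)/(\widehat d-1)$.

**Theorem 2.8 (Consistency of $\widehat K$).** *Suppose that Assumptions 1–4 hold with $s_n=p^{-1/2}$ and $\alpha<2$. Then $\widehat\alpha\to\alpha$ in probability and $\mathbb P(\widehat K=K)\to1$.*

## 3 Examples

The following orders hold for normal or Student errors and nondegenerate normal loadings.

| $K$ | Factors | $s_n$ | Number of spikes | Scree plot $\lambda_j$ |
|---|---|---|---|---|
| 3 | Cauchy | $p^{-1/2}$ | $p^{1/4}$ | $p^{1/2}j^{-2}$ |
| 3 | Cauchy | $1$ | $p^{1/2}$ | $p\,j^{-2}$ |
| 3 | $t(5)$ | $1$ | $p^{1/4}$ | $p\,j^{-4}$ |
| 7 | $t(5)$ | $1$ | $p^{1/2}$ | $p\,j^{-2}$ |

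For $s_n=1$ the count refers to any sufficiently large fixed level. The first row includes the Cauchy design (C2) of Qiu, Li and Yao.

For a closed form, take $K=3$, standard Cauchy factors and errors, $s_n=p^{-1/2}$, $c\le256$, and $\mathbf b$ uniform on the sphere of radius $r_0$. Then $a_f=4/\pi$, $\chi(t,r_0)=e^{-2t/r_0}$, $\mathsf k(r_0,r_0)=r_0/4$ and $\gamma_3=6/\pi$. In the ranges of Theorems 2.3(b) and 2.6,
$$\lambda_j(\boldsymbol\rho_n)\sim_P\frac{3r_0\sqrt p}{2\pi^2j^2},\qquad \mathsf n(x,\boldsymbol\rho_n)\sim_P\frac1\pi\sqrt{\frac{3r_0\,g(x)}2}\;p^{1/4}.$$
Take $c=1/2$ and $r_0^2=60$, the total loading strength in design (C2). The leading term at the edge is then about $0.99\,p^{1/4}$, which equals $3.7$ at $p=200$ and $9.9$ at $p=10^4$. This suggests why the growth is not apparent in simulations with $p\le200$.

The exact normalization $\mathbf B^\top\mathbf B=\mathbf I_K$ does not remove the effect. Take $r_0=\sqrt3$, so that $\mathbb E\mathbf b\mathbf b^\top=\mathbf I_3$. The map $\mathbf H\mapsto\mathbb E(\mathbf b^\top\mathbf H\mathbf b)\mathbf b\mathbf b^\top$ is invertible on symmetric matrices. Hence, with probability tending to one, some $\mathbf H=o_P(1)$ satisfies
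$$p^{-1}\sum_j(1+\mathbf b_j^\top\mathbf H\mathbf b_j)\mathbf b_j\mathbf b_j^\top=\mathbf I_3 .$$
Choosing $\Psi_{jj}^2=1+\mathbf b_j^\top\mathbf H\mathbf b_j$ leaves the ranks unchanged, and all four assumptions of Qiu, Li and Yao then hold.

## 4 Discussions

In this model the number of factors enters the Spearman spectrum as an exponent. This does not imply that a ratio estimator with a fixed search range returns a wrong value, since the first $K$ spikes may be much larger than the next ones. It does show that such an estimator cannot be justified by convergence of $\lambda_{K+1}(\boldsymbol\rho_n)$ to the bulk edge. Theorem 2.8 is an identification result. It works on a logarithmic scale, and we make no claim about its accuracy in small samples.

Several problems remain open. For pervasive factors, we have the exact constant at diverging levels but only the order at large fixed levels. We have not treated $K=1$, non-elliptical factors, or fluctuations of the count.

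## 5 Proof of Theorems 2.3, 2.6 and 2.8

### 5.1 Some technical lemmas

We repeatedly use Ky Fan's inequality and the elementary bounds
$$\mathsf n(t+t',X+Y)\le\mathsf n(t,X)+\mathsf n(t',Y),\qquad \mathsf n(t,X)\le\min\Big\{\operatorname{rank}X,\frac{\|X\|_1}t,\frac{\|X\|_F^2}{t^2}\Big\}.\tag{5}$$
Deriving spectral asymptotics by approximation through (5) is the method of Birman and Solomyak (1977). Comparing sampled kernels through Gram matrices follows Koltchinskii and Giné (2000).

For spherical harmonics, see Atkinson and Han (2012, Chapter 2). Let $Y_{\ell i}$, $i\le d_\ell$, be a real orthonormal basis of the harmonics of degree $\ell$ in $L^2(\sigma)$. Put $\Pi_\ell(\boldsymbol\omega,\boldsymbol\theta)=\sum_iY_{\ell i}(\boldsymbol\omega)Y_{\ell i}(\boldsymbol\theta)$. Then $\Pi_\ell(\boldsymbol\theta,\boldsymbol\theta)=d_\ell\sim2\ell^{K-2}/(K-2)!$. From now on $\ell$ is always odd, and $\iota_\ell=(-1)^{(\ell-1)/2}$.

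Given $x_n$ as in Lemma 2.2, set
$$L=(N/x_n)^{1/(K+\alpha)},\qquad \pi_n=a_f(s_n/L)^\alpha,\qquad \tau=\pi_nL^{-K}=x_n/p,\qquad u=s_n\xi/L .$$
Then $L\to\infty$, $\pi_n\to0$, $L^{K-1}=(N/x_n)^\kappa$, and
$$\min(n\pi_n,\,p)\ge L^K/C.\tag{6}$$
Vaguely on $(0,\infty)$,
$$L^{1-K}\sum_\ell d_\ell\,\delta_{\ell/L}\to\mathfrak m(dy):=\frac{y^{K-2}dy}{(K-2)!},\qquad \pi_n^{-1}\mathbb P(u\in\cdot)\to\mu(du):=\alpha u^{-\alpha-1}du.\tag{7}$$
Finally, define $\Xi(y,u,r)=\sqrt{\gamma_K}\,y^{-K/2}\chi(y/u,r)$.

**Lemma 5.1 (Approximation of the kernel).** *Let $\eta\in(0,1/2)$. There are disjoint intervals $I_1,\dots,I_m$, relatively compact in $(0,\infty)$, and Lipschitz functions $\Xi_{ab}$ supported in $[\eta,1/\eta]$, all independent of $n$, with the following properties. The function $\Xi^0(y,u,r)=\sum_{a,b}\Xi_{ab}(y)1_{I_a}(u)1_{I_b}(r)$ satisfies*
$$\int_\eta^{1/\eta}\!\!\int\mathbb E_r|\Xi-\Xi^0|^2\,\mu(du)\,\mathfrak m(dy)\le\eta.\tag{8}$$
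*For large $n$ we have $h=h^{(0)}+h^{(1)}+h^{(2)}$, where*
$$h^{(0)}=L^{-K/2}\sum_\ell\iota_\ell\,\Xi^0(\ell/L,u,r)\,\Pi_\ell(\boldsymbol\omega,\boldsymbol\theta),$$
*$h^{(1)}$ is a sum of at most $C\eta^{1/2}L^{K-1}$ products of a function of $\mathbf f$ and a function of $\mathbf b$, and $\mathbb E|h^{(2)}|^2\le C\eta\,\tau L^{K-1}$. The constant $C$ does not depend on $\eta$.*

The next lemma is a matrix-valued form of the Szegő theorem on the sphere (Widom, 1979). Let $\mathsf D$ act as multiplication by $\ell$ on harmonics of degree $\ell$.

**Lemma 5.2.** *Let $T:(0,\infty)\to\mathbb R^{m\times m}$ be Lipschitz with compact support, and let $W:\mathbb S\to\mathbb R^{m\times m}$ be even and square integrable. Regard $T(\mathsf D/L)W$ as an operator on the odd functions in $L^2(\sigma;\mathbb R^m)$, and put*
$$\mathsf N(t)=\iint\mathsf n\big(t,T(y)W(\boldsymbol\theta)\big)\,\mathfrak m(dy)\,\sigma(d\boldsymbol\theta).$$
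*For $t>0$, all limit points of $L^{1-K}\mathsf n(t,T(\mathsf D/L)W)$ lie in $[\mathsf N(t),\mathsf N(t-)]$.*

For a set $\mathcal I$ of rows, let $\mathbf Z_{\mathcal I}$ be $\mathbf Z$ with the other rows set to zero.

**Lemma 5.3 (The noise matrix).** *Under Assumptions 1–5, let $\mathcal I=\{i:s_n\xi_i>\sqrt L\}$ and $\mathbf S=n^{-1}\mathbf Z_{\mathcal I^c}^\top\mathbf Z_{\mathcal I^c}$.*

**(a)** *$\|\mathbf Z_{\mathcal I}\|_2=o_P(\sqrt n)$.*

**(b)** *In probability, the spectral distribution of $\mathbf S$ tends to $F_c$ and $\lambda_1(\mathbf S)\to\lambda_+$.*

**(c)** *If $x>\lambda_+$ and $\mathbf V$ is $\mathcal F$-measurable with at most $k_n=o(n)$ orthonormal columns, then*
$$\|\mathbf V^\top(x-\mathbf S)^{-1}\mathbf V-g(x)\mathbf I\|_F^2=o_P(k_n).$$

### 5.2 Proof of Lemma 2.2 and Theorem 2.3

Fix $\epsilon\in(0,1/4)$ and $\eta$, and let $\mathbf M_0=(h^{(0)}(\mathbf f_i,\mathbf b_j))$. By Lemma 5.1 and (5),
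$$\Delta_n:=L^{1-K}\,\mathsf n\Big(\epsilon,\frac{\mathbf M-\mathbf M_0}{\sqrt{nx_n}}\Big)\quad\text{satisfies}\quad\limsup_n\mathbb E\Delta_n\le C(\eta^{1/2}+\eta/\epsilon^2).\tag{9}$$

*Step 1: removing the sampling.* In this step constants may depend on $\eta$. Let $\mathbf Y$ be the vector of all $Y_{\ell i}$ with $\ell\le L/\eta$. Its dimension $D$ is of order $L^{K-1}$, and $\|\mathbf Y\|^2\equiv D$. Put
$$\boldsymbol\phi(\mathbf f)=\pi_n^{-1/2}(1_{I_a}(u))_a\otimes\mathbf Y(\boldsymbol\omega),\qquad \boldsymbol\psi(\mathbf b)=(1_{I_b}(r))_b\otimes\mathbf Y(\boldsymbol\theta).$$
Then $h^{(0)}=\sqrt\tau\,\boldsymbol\phi^\top\mathbf X\boldsymbol\psi$, where $\mathbf X$ is block diagonal with blocks $\iota_\ell(\Xi_{ab}(\ell/L))_{a,b}$, so that $\|\mathbf X\|_2\le C$. The nonzero singular values of $\mathbf M_0/\sqrt{nx_n}$ are those of $\widehat{\boldsymbol\Gamma}_f^{1/2}\mathbf X\widehat{\boldsymbol\Gamma}_b^{1/2}$, where
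$$\widehat{\boldsymbol\Gamma}_f=\frac1n\sum_i\boldsymbol\phi(\mathbf f_i)\boldsymbol\phi(\mathbf f_i)^\top,\qquad \widehat{\boldsymbol\Gamma}_b=\frac1p\sum_j\boldsymbol\psi(\mathbf b_j)\boldsymbol\psi(\mathbf b_j)^\top .$$
By independence and (6),
$$\mathbb E\|\widehat{\boldsymbol\Gamma}_f-\mathbb E\widehat{\boldsymbol\Gamma}_f\|_F^2\le\frac{CD^2}{n\pi_n}=O(D/L),\qquad \mathbb E\|\widehat{\boldsymbol\Gamma}_b-\mathbb E\widehat{\boldsymbol\Gamma}_b\|_F^2\le\frac{D^2}p=O(D/L).$$

Let $\boldsymbol\Gamma_b=\mathbb E\widehat{\boldsymbol\Gamma}_b$ and $\boldsymbol\Gamma_f=\operatorname{diag}(\mu(I_a))\otimes\mathbf I_D$. By (7), $\|\mathbb E\widehat{\boldsymbol\Gamma}_f-\boldsymbol\Gamma_f\|_2\to0$. For both Gram matrices, the inequality of Powers and Størmer (1970) gives
$$\|\widehat{\boldsymbol\Gamma}^{1/2}-\boldsymbol\Gamma^{1/2}\|_F^2\le\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_1\le\sqrt{mD}\,\|\widehat{\boldsymbol\Gamma}-\boldsymbol\Gamma\|_F=o_P(D).$$
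The traces of $\boldsymbol\Gamma_f$ and $\widehat{\boldsymbol\Gamma}_b$ are $O(D)$. The Cauchy–Schwarz inequality therefore yields
$$\|\widehat{\boldsymbol\Gamma}_f^{1/2}\mathbf X\widehat{\boldsymbol\Gamma}_b^{1/2}-\boldsymbol\Gamma_f^{1/2}\mathbf X\boldsymbol\Gamma_b^{1/2}\|_1=o_P(L^{K-1}).\tag{10}$$

*Step 2: counting.* Put
$$T(y)=\operatorname{diag}(\mu(I_a))^{1/2}(\Xi_{ab}(y))_{a,b},\qquad W(\boldsymbol\theta)=\operatorname{diag}(\nu_{\boldsymbol\theta}(I_b))^{1/2}.$$
Since $\mathbf Y\mathbf Y^\top$ is even, $\boldsymbol\Gamma_b$ is the compression of multiplication by $W^2$ to the odd degrees at most $L/\eta$. Hence $\boldsymbol\Gamma_f^{1/2}\mathbf X\boldsymbol\Gamma_b^{1/2}$ and $T(\mathsf D/L)W$ have the same nonzero singular values.

Moreover, $T(y)W(\boldsymbol\theta)$ has the same nonzero singular values as the operator $L^2(\nu_{\boldsymbol\theta})\to L^2(\mu)$ with kernel $\Xi^0(y,\cdot,\cdot)$. Let $\mathcal T_{y,\boldsymbol\theta}$ be the corresponding operator with kernel $\Xi(y,\cdot,\cdot)$, and let
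$$\mathsf N_\eta(t)=\int_\eta^{1/\eta}\!\!\int\mathsf n(t,\mathcal T_{y,\boldsymbol\theta})\,\sigma(d\boldsymbol\theta)\,\mathfrak m(dy),$$
which is finite by (8). Combining (5), (8), (9), (10) and Lemma 5.2 gives
$$\mathsf N_\eta(1+4\epsilon)-E_n\le L^{1-K}\,\mathsf n(x_n,n^{-1}\mathbf M^\top\mathbf M)\le\mathsf N_\eta(1-4\epsilon)+E_n,\tag{11}$$
where $E_n=\Delta_n+\eta/\epsilon^2+o_P(1)$.

The substitution $u\mapsto y/u$ shows that $\mathcal T_{y,\boldsymbol\theta}^*\mathcal T_{y,\boldsymbol\theta}=\gamma_Ky^{-K-\alpha}\mathcal K_{\boldsymbol\theta}$. For $\lambda\ge0$,
$$\mathfrak m\{y:\gamma_Ky^{-K-\alpha}\lambda>t^2\}=\frac{(\gamma_K\lambda/t^2)^\kappa}{(K-1)!}.$$
Summing over the eigenvalues of $\mathcal K_{\boldsymbol\theta}$ shows that $\mathsf N_\eta(t)\uparrow\mathcal Ct^{-2\kappa}$ as $\eta\downarrow0$.

The upper bound in (11), for one value of $\eta$, shows that the middle term is tight. The lower bound, with $\eta\downarrow0$, then forces $\mathcal C<\infty$. Also $\mathcal C>0$, because $\mathsf k(r,r)>0$. Letting $\eta\downarrow0$ and then $\epsilon\downarrow0$ proves the claim for $\mathbf M$.

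For $\boldsymbol\Theta$, replace $\mathbf M/\sqrt n$ by the operator $\mathbf a\mapsto\sum_ja_jh(\cdot,\mathbf b_j)$ from $\mathbb R^p$ into $L^2$ of the law of $\mathbf f$. The only change is that $\widehat{\boldsymbol\Gamma}_f$ becomes its expectation. This proves Lemma 2.2.

*Step 3: adding the noise.* By Lemma 2.1, $\|\mathbf R-\mathbf M\|_2=O_P(\sqrt n)$, which is $o_P(\sqrt{nx_n})$ when $x_n\to\infty$. Thus (5) and Lemma 2.2 give Theorem 2.3(a). Part (b) follows by applying (a) at the levels $(1\pm\epsilon)N(\mathcal C/j)^{1/\kappa}$. Lemma 2.1 also gives $\mathsf n(C_1,(\mathbf R-\mathbf M)/\sqrt n)=O_P(1)$, and (c) follows from Lemma 2.2 at the levels $(\sqrt x\pm C_1)^2$. ∎

### 5.3 Proof of Theorem 2.6

Take $x_n=1$, so that $L^{K-1}=N^\kappa=o(n)$. Call a quantity *negligible* if, for fixed $\epsilon$, its ratio to $N^\kappa$ tends to zero in probability as $n\to\infty$ and then $\eta\downarrow0$. By Lemma 2.1, Lemma 5.3(a) and (9),
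$$\mathsf n\big(\epsilon,(\mathbf R-\mathbf M_0-\mathbf Z_{\mathcal I^c})/\sqrt n\big)\ \text{ is negligible.}\tag{12}$$
For large $n$, the nonzero rows of $\mathbf M_0$ belong to $\mathcal I$, because the intervals $I_a$ are bounded away from zero. The cross terms therefore vanish:
$$n^{-1}(\mathbf M_0+\mathbf Z_{\mathcal I^c})^\top(\mathbf M_0+\mathbf Z_{\mathcal I^c})=\mathbf S+\mathbf V\boldsymbol\Lambda\mathbf V^\top .$$
Here $\mathbf V\boldsymbol\Lambda\mathbf V^\top=n^{-1}\mathbf M_0^\top\mathbf M_0$, the matrix $\boldsymbol\Lambda$ is positive diagonal, and $\mathbf V$ is $\mathcal F$-measurable with $O(N^\kappa)$ orthonormal columns.

We now use the inertia argument for additive perturbations (Benaych-Georges and Nadakuditi, 2011; Huang, 2018). If $x>\lambda_1(\mathbf S)$, then $\mathsf n(x,\mathbf S+\mathbf V\boldsymbol\Lambda\mathbf V^\top)$ equals the number of eigenvalues of $\boldsymbol\Lambda^{1/2}\mathbf V^\top(x-\mathbf S)^{-1}\mathbf V\boldsymbol\Lambda^{1/2}$ above one. By congruence, this is the number of positive eigenvalues of $\mathbf V^\top(x-\mathbf S)^{-1}\mathbf V-\boldsymbol\Lambda^{-1}$. For $x>\lambda_+$ and $\epsilon<g(x)$, Lemma 5.3(b) and (c) thus give, up to $o_P(N^\kappa)$,
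$$\mathsf n\Big(\frac1{g(x)-\epsilon},\boldsymbol\Lambda\Big)\le\mathsf n(x,\mathbf S+\mathbf V\boldsymbol\Lambda\mathbf V^\top)\le\mathsf n\Big(\frac1{g(x)+\epsilon},\boldsymbol\Lambda\Big).$$
By (9) and Lemma 2.2, $\mathsf n(t,\boldsymbol\Lambda)$ lies between $\mathcal CN^\kappa(\sqrt t\pm\epsilon)^{-2\kappa}$, up to negligible terms. Apply these bounds with $x$ replaced by $(\sqrt x\pm\epsilon)^2$, use (12), and let $\epsilon\downarrow0$. Continuity of $g$ gives (4).

If $\vartheta>c+\sqrt c$, then by (3) the equation $g(x)=1/\vartheta$ has the solution $x=\vartheta+\vartheta/(\vartheta-c)>\lambda_+$. Since $g$ is strictly decreasing, (4) gives (a).

If $\vartheta\le c+\sqrt c$, then $g(x)<1/\vartheta$ for all $x>\lambda_+$, so $\lambda_j(\boldsymbol\rho_n)\le\lambda_++o_P(1)$. For $0<x<\lambda_+$, (12) and Lemma 5.3(b) show that $\mathsf n(x,\boldsymbol\rho_n)$ is of order $n$. As $j=o(n)$, this gives (b).

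Finally, the entries of $\mathbf Z$ are independent and centered given $\mathcal F$, and $\boldsymbol\Sigma_\rho$ has unit diagonal. Hence $\boldsymbol\Sigma_\rho=\mathbf I_p+\boldsymbol\Theta-\operatorname{diag}(\boldsymbol\Theta)$. By (2), $\Theta_{jj}$ is a function of $s_nr_j$ that tends to zero with its argument. So $\max_j\Theta_{jj}=o_P(1)$, and Lemma 2.2 gives $\lambda_j(\boldsymbol\Sigma_\rho)\to1+\vartheta$. ∎

### 5.4 Proof of Theorem 2.8

Here $N=a_fp^{1-\alpha/2}$, so Theorem 2.3(b) applies to both $j$ and $2j$. It gives $\widehat\alpha\to\alpha$ and $\widehat d\to d:=(K+\alpha)/(K-1)>1$ in probability. Since $(d+\alpha)/(d-1)=K$, the result follows. ∎

## SUPPLEMENTARY MATERIAL

### S1 Proof of Lemmas 2.1 and 2.5

*Lemma 2.1.* Given $y_{ij}$ and $\mathbf b_j$, the $n-1$ signs in $R_{ij}$ are i.i.d. with mean $A_{ij}/\sqrt3$. Hence $\mathbb E(R_{ij}-A_{ij})^2\le C/n$, which is the first claim.

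An $n\times p$ matrix with independent centered entries bounded by $b$ has spectral norm at most $Cb(\sqrt n+\sqrt p)$, with probability at least $1-2e^{-n}$ (Vershynin, 2018, Theorem 4.4.5). Apply this to $\mathbf Z$ given $\mathcal F$. ∎

*Lemma 2.5.* This is a bound of the type proved by Birnbaum and Klose (1957) for the Mann–Whitney statistic. For $x>0$, let $\varphi(t)=F_e(x+F_e^{-1}(t))$, an increasing bijection of $[0,1]$. Put $\delta(t)=\varphi(t)-t\ge0$ and $a^2=2\int_0^1\delta$, with $a\ge0$.

For $U$ uniform on $[0,1]$, symmetry of $e$ gives $v(x)=12\operatorname{Var}\varphi(U)=12\operatorname{Var}\varphi^{-1}(U)$. Averaging these two expressions and using $\int(\varphi^{-1})^2=1-2\int t\varphi(t)\,dt$, we find
$$v(x)=1+6\int_0^1\delta^2-3a^4 .$$
Monotonicity of $\varphi$ gives $J(t):=\int_t^1\delta\ge\delta(t)^2/2$. Hence $\int\delta^2\le\int(-J')\sqrt{2J}=a^3/3$. Therefore $v(x)\le1+2a^3-3a^4\le17/16$. Since $v$ is even and $v(0)=1$, the lemma follows. ∎

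### S2 Proof of Lemma 5.1

*Step 1: harmonic coefficients.* For $0\le k\le\ell$ and $|t|<1$, let
$$Q_{\ell,k}(t)=\frac{\Gamma(K/2)}{\sqrt\pi\,2^\ell\,\Gamma(\ell+\frac{K-1}2)}\Big(-\frac d{dt}\Big)^{\ell-k}(1-t^2)^{\ell+(K-3)/2},$$
and set $Q_{\ell,k}(t)=0$ for $|t|\ge1$. For a bounded odd function $\varphi$, the Funk–Hecke and Rodrigues formulas give $\varphi(\boldsymbol\omega^\top\boldsymbol\theta)=\sum_\ell\varphi_\ell\Pi_\ell(\boldsymbol\omega,\boldsymbol\theta)$ in $L^2(\sigma(d\boldsymbol\omega))$, with $\varphi_\ell=\int\varphi\,Q_{\ell,0}$. For any smooth $\varphi$, integration by parts gives $\int\varphi\,Q_{\ell,0}=\int\varphi^{(k)}Q_{\ell,k}$.

Let $k$ be odd and fixed. The binomial series gives
$$Q_{\ell,k}(0)=(-1)^{\frac{\ell-k}2}\frac{\Gamma(K/2)\,\Gamma(\frac{\ell-k+1}2)}{\pi2^k\,\Gamma(\frac{\ell+k+K-1}2)},\qquad 2\sqrt3\,|Q_{\ell,k}(0)|\sim\sqrt{\gamma_K}\,\ell^{1-k-K/2}.\tag{S1}$$
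The even function $Q=Q_{\ell,k}$ solves
$$(1-t^2)Q''+(2k+K-5)\,tQ'+\Lambda Q=0,\qquad \Lambda=(\ell-k+1)(\ell+k+K-3).$$
Following Sonin's classical argument, note that $\Lambda Q^2+(1-t^2)Q'^2$ has derivative $-2(2k+K-4)\,tQ'^2\le0$ on $(0,1)$. Hence
$$\sup_t|Q_{\ell,k}(t)|=|Q_{\ell,k}(0)|.\tag{S2}$$
Rescaling the differential equation also shows that $Q_{\ell,1}(t/\ell)/Q_{\ell,1}(0)\to\cos t$ locally uniformly.

The kernel (2) is an odd function of $\boldsymbol\omega^\top\boldsymbol\theta$. Since $\int\operatorname{sign}(t-t_0)Q_{\ell,0}(t)\,dt=2Q_{\ell,1}(t_0)$, its coefficients are
$$h_\ell(\xi,r)=2\sqrt3\,\mathbb E_{V,\zeta,z}\,Q_{\ell,1}\Big(\frac{s_nV+\zeta z/r}{uL}\Big).$$
By (S1), (S2) and bounded convergence,
$$\iota_\ell L^{K/2}h_\ell-\Xi(\ell/L,u,r)\to0\tag{S3}$$
uniformly for $(\ell/L,u,r)$ in compact subsets of $(0,\infty)^3$.

*Step 2: uniform bounds.* Let $\phi_q=(t\partial_t)^q\{2\Phi(t)-1\}$, where $\Phi$ is the standard normal distribution function. Each $\phi_q$ is odd and bounded, and $\phi_q'$ is a Schwartz function. By (2),
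$$(r\partial_r)^qh=H_q(s_n\xi\,\boldsymbol\omega^\top\boldsymbol\theta,r),\qquad H_q(x,r)=\sqrt3\,\mathbb E\,\phi_q\{r(x-s_nV)/\zeta\}.$$
Fix an odd $k\ge\beta+1$ and let $\ell\ge k$. Integrating by parts once or $k$ times, and using (S1) and (S2), we get for all $a>0$ and real $a'$
$$\Big|\int\phi_q(at-a')Q_{\ell,0}(t)\,dt\Big|\le C_q\ell^{-K/2}\min\{1,(a/\ell)^{k-1}\}\le C_q\ell^{-K/2}\min\{1,(a/\ell)^\beta\}.$$
Take $a=s_nr\xi/\zeta$ and $a'=s_nrV/\zeta$. Assumption 3 gives
$$|(r\partial_r)^qh_\ell|\le C_q\ell^{-K/2}\min\{1,(s_nr\xi/\ell)^\beta\},\qquad\ell\ge k.\tag{S4}$$

To treat $\ell<k$, let $P(x,r)$ be the Taylor polynomial of $H_0(\cdot,r)$ at zero, of degree $\lceil\beta\rceil-1$. Put
$$\widetilde h=h-1\{s_n\xi\le1\}\,P(s_n\mathbf f^\top\boldsymbol\theta,r).$$
The subtracted kernel is odd, has bounded rank, and does not affect degrees $\ell\ge k$. On $\{s_n\xi\le1\}$, Taylor's formula with Hölder remainder and Assumption 3 give $|(r\partial_r)^q\widetilde h|\le C_q(s_nr\xi)^\beta$. On $\{s_n\xi>1\}$, the identity $H_q(0,r)=0$ gives the bound $C_q(s_nr\xi)^{\delta/2}$, where $\delta=\min(1,\alpha/2)$.

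Now $\mathbb P(\xi>t)\le Ct^{-\alpha}$ for all $t>0$, and $\delta<\alpha<2\beta$. Squaring these two bounds and (S4), and integrating over $\xi$, we obtain for every odd $\ell$
$$\mathbb E_\xi|(r\partial_r)^q\widetilde h_\ell|^2\le C_q\,s_n^\alpha\,\ell^{-K-\alpha}(r^\delta+r^{2\beta}).\tag{S5}$$

Since $\boldsymbol\omega$ is uniform and independent of $(\xi,\mathbf b)$, any kernel $\sum_\ell c_\ell(\xi,r)\Pi_\ell$ has mean square $\sum_\ell d_\ell\,\mathbb Ec_\ell^2$. We may therefore approximate $\widetilde h$ one degree at a time.

*Step 3: degrees $\ell>L/\eta$.* By (S5), their total mean square is at most
$$Cs_n^\alpha(L/\eta)^{-1-\alpha}\le C\eta\,\tau L^{K-1}.$$

*Step 4: degrees $\ell<\eta L$.* Fix an integer $q\ge2(K+\alpha)$, and let $J=\lceil(L/\ell)^{1/4}\rceil$. Split the range $|\log r|\le J$ into $2J^2$ intervals of length $1/J$. On each, replace $\widetilde h_\ell$ by its Taylor polynomial in $\log r$ of degree $q-1$ at the left endpoint. Outside this range, replace it by zero. The result is a sum of $2qJ^2$ products of a function of $\xi$ and a function of $r$.

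By (S5) and the integral form of the remainder, the mean square error inside the range is at most $CJ^{-2q}s_n^\alpha\ell^{-K-\alpha}$. The bound (S5) remains valid with $\beta$ replaced by any $\beta'\in(\alpha/2,\beta)$, provided that $P$ is defined with $\beta'$ too. We make this replacement throughout. Then
$$\mathbb E(r^\delta+r^{2\beta'};\,|\log r|>J)$$
decays exponentially in $J$, so the error outside the range obeys the same bound.

By the choice of $J$ and $q$, the error at each degree is at most $C\tau$. Summing with the weights $d_\ell$ gives at most $C\eta\,\tau L^{K-1}$. The total rank used is at most
$$C\sum_{\ell<\eta L}\ell^{K-2}(L/\ell)^{1/2}\le C\eta^{1/2}L^{K-1}.$$
These approximations, together with $h-\widetilde h$, form $h^{(1)}$.

*Step 5: degrees $\eta L\le\ell\le L/\eta$.* For large $n$ we have $\widetilde h_\ell=h_\ell$ here. Both $L^{K/2}|h_\ell|$ and $|\Xi|$ are at most $C_\eta\min\{1,(ru)^\beta\}$. In particular, $\Xi$ is square integrable on the domain in (8). Functions of the form $\Xi^0$ are dense in that $L^2$ space, so we can choose one satisfying (8).

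We have $\pi_n^{-1}\mathbb P(u>t)\le Ct^{-\alpha}$ for all $t>0$. Hence, for $H>1$,
$$\pi_n^{-1}\mathbb E\big[\min\{1,(ru)^{2\beta}\};\,(u,r)\notin[1/H,H]^2\big]\le C\big\{H^{-\alpha}+H^{\alpha-2\beta}+\mathbb E(r^\alpha;\,r\notin[1/H,H])\big\}.$$
The right side tends to zero as $H\to\infty$. Together with (7) and (S3), this shows that
$$\frac1{\tau L^{K-1}}\sum_{\eta L\le\ell\le L/\eta}d_\ell\,\mathbb E\big|h_\ell-\iota_\ell L^{-K/2}\Xi^0(\ell/L,u,r)\big|^2$$
converges to the left side of (8). The errors of Steps 3–5 form $h^{(2)}$. ∎

### S3 Proof of Lemma 5.2

The identity $\Pi_\ell(\boldsymbol\theta,\boldsymbol\theta)=d_\ell$ gives
$$\|T(\mathsf D/L)W\|_F^2=\sum_\ell d_\ell\int\|T(\ell/L)W\|_F^2\,d\sigma\le CL^{K-1}\int\|W\|_F^2\,d\sigma .$$
By (5), right continuity of $\mathsf N$, and density of polynomials, it suffices to treat an even polynomial $W$.

Multiplication by a polynomial changes harmonic degrees by a bounded amount. Since $T$ is Lipschitz with compact support, the commutator of an entry of $W$ with an entry of $T(\mathsf D/L)$ has norm $O(1/L)$ and rank $O(L^{K-1})$. Let $X=T(\mathsf D/L)W$. Commuting the scalar factors gives, for each integer $k\ge1$,
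$$\operatorname{tr}(XX^*)^k=\sum_\ell d_\ell\int\operatorname{tr}\{T(\ell/L)WW^\top T(\ell/L)^\top\}^k\,d\sigma+O(L^{K-2}).$$
The norms of $X$ are bounded. By (7) and the Weierstrass theorem,
$$L^{1-K}\operatorname{tr}\varphi(XX^*)\to\iint\operatorname{tr}\varphi(TWW^\top T^\top)\,d\mathfrak m\,d\sigma$$
for every continuous $\varphi$ vanishing near zero. Approximating $1_{(t^2,\infty)}$ from both sides completes the proof. ∎

### S4 Proof of Lemma 5.3

Choose a deterministic $\delta_n\to0$ such that $s_n\le\delta_n$ and $\mathbb P(\max_js_nr_j\le\delta_n)\to1$. Let $\mathcal J=\{i:\xi_i\le\delta_n^{-1/2}\}$. Then $|\mathcal J^c|=o_P(n)$, and $\mathcal I\cap\mathcal J=\emptyset$ for large $n$. We argue conditionally on $\mathcal F$, on an event of probability tending to one where $\max_js_nr_j\le\delta_n$ and $|\mathcal J^c|=o(n)$.

Put $x_{ij}=s_n\mathbf b_j^\top\mathbf f_i$ and $G_j(y)=\mathbb E_VG(y-s_nr_jV)$, so that $A_{ij}=G_j(x_{ij}+e_{ij})$. Since $G$ is bounded and uniformly continuous, $\max_j\|G_j-G\|_\infty\to0$. By this and Jensen's inequality, the conditional variances $v_{ij}$ of $Z_{ij}$ satisfy
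$$\max_{i,j}|v_{ij}-v(x_{ij})|\to0,\qquad v_{ij}\le v_* .$$

We first record a norm bound. Let $\mathcal B$ be an $\mathcal F$-measurable set of $o(n)$ rows. Let $\mathbf T\ge0$ have bounded norm and be conditionally independent of $\mathbf Z_{\mathcal B}$. Then
$$\lambda_1(n^{-1}\mathbf Z_{\mathcal B}\mathbf T\mathbf Z_{\mathcal B}^\top)\le\max_{i\in\mathcal B}\frac1n\sum_jv_{ij}T_{jj}+o_P(1).\tag{S6}$$
Indeed, for a unit vector $\mathbf a$ supported on $\mathcal B$, the coordinates of $\mathbf x=\mathbf Z_{\mathcal B}^\top\mathbf a$ are independent, centered and uniformly sub-Gaussian. The mean of $n^{-1}\mathbf x^\top\mathbf T\mathbf x$ is at most the maximum in (S6). By the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), a deviation larger than $\epsilon\in(0,1/2)$ has probability at most $2e^{-\epsilon^2n/C}$. The unit sphere has an $\epsilon$-net of size $(3/\epsilon)^{|\mathcal B|}=e^{o(n)}$, and the largest eigenvalue is at most $(1-2\epsilon)^{-1}$ times the maximum over the net. This proves (S6).

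**(a)** For $i\in\mathcal I$ we have $|x_{ij}|\ge\sqrt L\,|\mathbf b_j^\top\boldsymbol\omega_i|$, and $v(x)\to0$ as $|x|\to\infty$. The law of $\mathbf b$ gives no mass to hyperplanes through the origin. By compactness, $\sup_{\boldsymbol\omega}\mathbb P(|\mathbf b^\top\boldsymbol\omega|\le\epsilon)\to0$ as $\epsilon\to0$. The Glivenko–Cantelli theorem for half-spaces now gives $\max_{i\in\mathcal I}p^{-1}\sum_jv_{ij}=o_P(1)$. Apply (S6) with $\mathbf T=\mathbf I_p$.

**(b)** The variables $U_{ij}=G(e_{ij})$ are i.i.d. uniform on $[-\sqrt3,\sqrt3]$. The entries of $\mathbf Z_{\mathcal J}-\mathbf U_{\mathcal J}$ are independent, centered and uniformly $o(1)$. The norm bound quoted in Section S1 gives
$$\|\mathbf Z_{\mathcal J}-\mathbf U_{\mathcal J}\|_2=o_P(\sqrt n).\tag{S7}$$
For bounded, standardized i.i.d. entries, the sample covariance matrix has limiting spectral distribution $F_c$ and its largest eigenvalue tends to $\lambda_+$ (Bai and Silverstein, 2010, Chapters 3 and 5). By (S7), the same holds for $\mathbf S_{\mathcal J}=n^{-1}\mathbf Z_{\mathcal J}^\top\mathbf Z_{\mathcal J}$.

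The difference $\mathbf S-\mathbf S_{\mathcal J}$ is nonnegative definite of rank $o(n)$, so only the upper bound on $\lambda_1(\mathbf S)$ remains. For $x>\lambda_+$, apply (S6) with $\mathcal B=(\mathcal I\cup\mathcal J)^c$ and $\mathbf T=(x-\mathbf S_{\mathcal J})^{-1}$. Its right side is at most $v_*c\,g(x)+o_P(1)$, and
$$v_*c\,g(x)<\frac{v_*c}{c+\sqrt c}\le1$$
by Assumption 5. Hence $n^{-1}\mathbf Z_{\mathcal B}^\top\mathbf Z_{\mathcal B}<x-\mathbf S_{\mathcal J}$, that is, $\lambda_1(\mathbf S)<x$, with probability tending to one.

**(c)** Fix $z=x+\mathrm i\epsilon$ and let $\mathbf G=(z-\mathbf S)^{-1}$. Let $\mathbf z_i^\top$ be a row of $\mathbf Z_{\mathcal I^c}/\sqrt n$, and let $\mathbf G_i$ be the resolvent with that row removed. Then
$$\mathbf G-\mathbf G_i=\frac{\mathbf G_i\mathbf z_i\mathbf z_i^\top\mathbf G_i}{1-\mathbf z_i^\top\mathbf G_i\mathbf z_i},\qquad |1-\mathbf z_i^\top\mathbf G_i\mathbf z_i|\ge\frac\epsilon{|z|}.$$
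The inequality holds because $\operatorname{Im}\{z/(z-\lambda)\}\le0$ for $\lambda\ge0$. For real unit vectors $\mathbf a,\mathbf a'$, independence gives $\mathbb E|\mathbf a^\top\mathbf G_i\mathbf z_i|^4\le C_z/n^2$. Therefore
$$\mathbb E|\mathbf a^\top(\mathbf G-\mathbf G_i)\mathbf a'|^2\le C_z/n^2,$$
and the same bound holds after any other rows have been removed.

This has two consequences. First, the Efron–Stein inequality gives $\operatorname{Var}(\mathbf a^\top\mathbf G\mathbf a')\le C_z/n$. Second, removing the $o(n)$ rows outside $\mathcal J$ changes $\mathbb E\mathbf G$ by $o(1)$ in spectral norm. By (S7), so does replacing $\mathbf Z_{\mathcal J}$ by $\mathbf U_{\mathcal J}$.

The law of $\mathbf U_{\mathcal J}$ is invariant under signed permutations of its columns. Its expected resolvent is thus a multiple of the identity, and the multiple tends to $g(z)$. Hence $\|\mathbb E\mathbf G-g(z)\mathbf I\|_2\to0$, and
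$$\mathbb E\|\mathbf V^\top\mathbf G\mathbf V-g(z)\mathbf I\|_F^2\le C_zk_n^2/n+o(k_n)=o(k_n).$$
By (b), with probability tending to one,
$$\|(x-\mathbf S)^{-1}-\mathbf G\|_2+|g(x)-g(z)|\le C_x\epsilon .$$
Letting $\epsilon\downarrow0$ proves (c). ∎
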